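# Normal Approximation of Cumulative Reward in Markov Decision Processes without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayedana, Caines and Mahajan (2024) prove a central limit theorem for the cumulative reward of a stationary policy, stopped when the accumulated conditional variance of the value function reaches a level $T$. Their other limit theorems have finite-time counterparts whose constants involve only the value function. We ask whether the central limit theorem has one too. We show that its worst-case error in Kolmogorov distance has exact order
$$\frac{K}{\sqrt T}\,\log\min\Big\{|\mathcal S|,\ t_{\rm mix},\ \frac{T}{K^2}\Big\},$$
where $K$ is the maximum absolute deviation of the value function, $|\mathcal S|$ is the number of states, and the mixing time $t_{\rm mix}$ may be infinite. Thus the classical rate $T^{-1/2}$ holds however slowly the policy mixes, at the price of a factor $\log|\mathcal S|$ that cannot be removed. For general bounded martingales the sharp factor is $\log T$. We also treat time-dependent policies in the finite-horizon setup.

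**Keywords:** Berry–Esseen bounds, Markov decision processes, cumulative reward, martingales

## 1. Introduction

A policy for a Markov decision process (MDP) is usually evaluated through its value function. To assess risk one also needs the distribution of the cumulative reward, and it is useful to know how much of it the value function controls.

Sayedana, Caines and Mahajan (2024) prove a law of large numbers, a central limit theorem (CLT) and a law of the iterated logarithm for the cumulative reward. They complement the first and third with finite-time bounds that use only statistics of the value function. These statistics can be small even when the policy mixes arbitrarily slowly. Their CLT is stated at a random time, defined by the conditional variances of the value function, and has no finite-time counterpart. This suggests a question:

> *Does this CLT hold at the rate $T^{-1/2}$ with a constant controlled by the value function? If not, what else must the constant depend on?*

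Two bodies of work bear on it.

**Markov chains.** Berry–Esseen bounds of order $T^{-1/2}$ are known with constants that depend on return-time moments (Bolthausen, 1980) or polynomially on the inverse spectral gap (Lezaud, 2001; Kloeckner, 2017). Recent bounds motivated by reinforcement learning also rest on ergodicity assumptions (Srikant, 2024; Zhang and Xie, 2026; Wu et al., 2026).

**Martingales.** For bounded martingales stopped at a variance level $T$, Ibragimov (1963) obtained the rate $T^{-1/4}$. Results of Bolthausen (1982), extended by El Machkouri and Ouchti (2007) and Fan (2019), give $T^{-1/2}\log T$. Bolthausen showed that the logarithm is necessary. It disappears under restrictions on the conditional third moments (Renz, 1996), which value functions need not satisfy.

**Our Work.** We show that for a stationary policy, $\log T$ can be replaced by $\log|\mathcal S|$ or by $\log t_{\rm mix}$, and that neither replacement can be improved.

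**Comparison.** The martingale bounds need no mixing but miss the classical rate. The Markov chain bounds attain that rate but deteriorate as mixing slows. Our bound attains it uniformly over all transition matrices on a given state space. It concerns the stopped reward, whereas the Markov chain bounds concern a fixed horizon. The two settings coincide when the conditional variance is constant.

**Proof Approach.** We use Bolthausen's smoothing and recursion scheme, in which each of about $\log T$ scales may contribute an error of order $T^{-1/2}$. The new step shows that a scale contributes only if the state keeps track of the martingale at that scale, and that only $O(\log|\mathcal S|)$ scales can be tracked. We measure tracking by a Fourier-twisted operator, in the tradition of Nagaev (1957). We bound it by a pigeonhole argument on the circle, similar in spirit to the eigenvalue bound of Dmitriev and Dynkin (1946). The lower bound folds a construction of Bolthausen's type (see also Mourrat, 2013) onto a finite torus.

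### 1.1 Contributions

1. We prove a Berry–Esseen bound for stationary policies with a constant logarithmic in $\min\{|\mathcal S|,t_{\rm mix}\}$ (Theorem 1).
2. We prove a matching lower bound, attained by a single model for all large $T$ (Theorem 2).
3. We extend the upper bound to time-dependent policies, with one more parameter inside the logarithm (Theorem 3).

### 1.2 Organization

Section 2 sets up the model. Sections 3 and 4 state the results, and Section 5 concludes. App. A reduces the upper bounds to two propositions, which are proved in Apps. B and C. App. D proves the lower bound.

### 1.3 Notation

The letters $c,C$ and the symbol $O(\cdot)$ stand for positive absolute constants, which may change between lines. We write $\mathsf N$ for an independent standard normal variable, with distribution function $\Phi$ and density $\varphi$. For a random variable $Y$, let
$$\operatorname{Kol}_T(Y)=\sup_{z}\big|\mathbb P(Y\le z)-\Phi(z/\sqrt T)\big|.$$
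Functions on finite sets carry the maximum norm, and operators carry the induced norm.

## 2. Problem Formulation

### 2.1 System Model

The MDP has finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, and reward $r:\mathcal S\times\mathcal A\to[0,R_{\max}]$. The initial distribution is arbitrary. The cumulative reward of a policy $\pi$ is $R^\pi_t=\sum_{k<t}r(S_k,A_k)$.

### 2.2 The Average Reward Setup

A stationary policy $\pi:\mathcal S\to\mathcal A$ induces a transition matrix $P^\pi$. Let $\Pi_{\rm AR}$ be the set of stationary policies for which some $J^\pi\in\mathbb R$ and $V^\pi:\mathcal S\to\mathbb R$ satisfy
$$J^\pi+V^\pi(s)=r(s,\pi(s))+P^\pi V^\pi(s),\qquad s\in\mathcal S.$$
We fix one solution, and do not need it to be unique. Summing along a trajectory gives the usual martingale decomposition
$$R^\pi_t-tJ^\pi=\sum_{k=1}^{t}\big[V^\pi(S_k)-P^\pi V^\pi(S_{k-1})\big]+V^\pi(S_0)-V^\pi(S_t).\tag{1}$$

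## 3. Main Results for the Average Reward Setup

### 3.1 Statistical Definitions

Following Sayedana et al. (2024), define
$$K^\pi=\max_{s,s'}|V^\pi(s')-P^\pi V^\pi(s)|,\qquad \sigma^\pi(s)^2=\operatorname{Var}\big(V^\pi(S_1)\mid S_0=s\big),$$
$$\Sigma^\pi_t=\sum_{k<t}\sigma^\pi(S_k)^2,\qquad \nu_T=\min\{t:\Sigma^\pi_t\ge T\}.$$
The span $H^\pi=\max V^\pi-\min V^\pi$ satisfies $K^\pi\le H^\pi\le2K^\pi$.

Let $t^\pi_{\rm mix}$ be the least $t\ge1$ such that any two rows of $(P^\pi)^t$ are within $1/2$ in total variation. It is infinite if there is no such $t$.

### 3.2 Normal Approximation for Any Policy

The only hypothesis is the one under which the CLT itself is stated.

**Theorem 1.** *Let $\pi\in\Pi_{\rm AR}$ and suppose that $\Sigma^\pi_t\to\infty$ almost surely. Then for every $T>0$,*
$$\operatorname{Kol}_T\big(R^\pi_{\nu_T}-\nu_TJ^\pi\big)\le\frac{CK^\pi}{\sqrt T}\,\log\Big(2+\min\Big\{|\mathcal S|,\ t^\pi_{\rm mix},\ \frac{T}{(K^\pi)^2}\Big\}\Big).$$

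See App. A.2 for the proof.

**Corollary 1.** *If $\sigma^\pi(s)=\sigma>0$ for all $s$, then at every fixed horizon $t\ge1$,*
$$\operatorname{Kol}_{\sigma^2t}\big(R^\pi_t-tJ^\pi\big)\le\frac{CK^\pi\log(1+|\mathcal S|)}{\sigma\sqrt t}.$$

*Proof.* Here $\nu_{\sigma^2t}=t$. ∎

### 3.3 Optimality of the Bound

**Theorem 2.** *There is an absolute $n_0$ such that for every $n\ge n_0$ there is an irreducible one-action model with*
$$|\mathcal S|\le n,\qquad t^\pi_{\rm mix}\le n,\qquad R_{\max}=2,\qquad K^\pi=1,$$
*that satisfies the hypothesis of Theorem 1 and has the following property. For every $T\ge n$, some initial state gives*
$$\operatorname{Kol}_T\big(R^\pi_{\nu_T}-\nu_TJ^\pi\big)\ge\frac{c\log n}{\sqrt T}.$$

See App. D for the proof. In these models, $r$, $V^\pi$ and $\sigma^\pi$ take the same sets of values for every $n$. No constant computed from those values can therefore give the rate $T^{-1/2}$.

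**Corollary 2.** *Let $n=\min\{n_1,n_2,T\}\ge n_0$. Among the models and policies of Theorem 1 with $K^\pi=1$, $|\mathcal S|\le n_1$ and $t^\pi_{\rm mix}\le n_2$, the worst-case error at level $T$ lies between $c\log n/\sqrt T$ and $C\log n/\sqrt T$. Either of $n_1,n_2$ may be infinite.*

*Proof.* Combine Theorems 1 and 2. ∎

### 3.4 Implication for Learning

Let $\pi^*$ be greedy for a solution $(J^*,V^*)$ of the optimality equation. The regret of a learner can be measured against $R_t^{\pi^*}$ or against $tJ^*$. The two regrets differ by $\mathcal D_t=R^{\pi^*}_t-tJ^*$.

**Corollary 3.** *In a communicating MDP of diameter $D$ with $\Sigma^{\pi^*}_t\to\infty$ almost surely,*
$$\operatorname{Kol}_T(\mathcal D_{\nu_T})\le\frac{CDR_{\max}\log(1+|\mathcal S|)}{\sqrt T}.$$

*Proof.* Apply Theorem 1 and the bound $H^{\pi^*}\le DR_{\max}$ (Bartlett and Tewari, 2009). ∎

## 4. Main Results for the Finite-Horizon Setup

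Let $\pi=(\pi_0,\dots,\pi_{h-1})$ be a time-dependent Markov policy. We allow time-dependent rewards $r_t$, which includes discounting. Put $V_h=0$ and $V_t(s)=r_t(s,\pi_t(s))+P^{\pi_t}V_{t+1}(s)$. Then
$$W_t=R^\pi_t+V_t(S_t)-V_0(S_0)$$
is a martingale with increments $V_{t+1}(S_{t+1})-P^{\pi_t}V_{t+1}(S_t)$.

Let $\bar K>0$ bound $|V_{t+1}(s')-P^{\pi_t}V_{t+1}(s)|$ for all $t,s,s'$. Let $\Sigma_t$ be the accumulated conditional variance of $W$, and define $\nu_T$ as before. Let $\tau^\pi$ be the maximum, over starting pairs $(t,s)$, of the expected number of steps until $\Sigma$ has grown by $\bar K^2$ or the horizon is reached.

**Theorem 3.** *For every $T>0$,*
$$\operatorname{Kol}_T\big(W_{\min\{\nu_T,h\}}\big)\le\frac{C\bar K}{\sqrt T}\log\big(2+|\mathcal S|\tau^\pi\big)+\mathbb P(\Sigma_h<T).$$

See App. A.3 for the proof.

**Remark 1.** The parameter $\tau^\pi$ involves no mixing. If all conditional variances before the last step are at least $\sigma^2$, then $\tau^\pi\le\bar K^2/\sigma^2+2$. If $\Sigma_h=T$ almost surely, as in Bolthausen's theorem, the last term vanishes and the bound applies to the centered total reward $R^\pi_h-V_0(S_0)$.

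## 5. Conclusion

For stationary policies, the value function controls the error in the CLT up to a factor $\log\min\{|\mathcal S|,t_{\rm mix}\}$, and this factor is necessary. For time-dependent policies our answer is less complete: we do not know whether $\tau^\pi$ can be removed from Theorem 3.

## Appendix A. Proof of the Upper Bounds

### A.1 Preliminary Results

**Definition 1.** A *driven martingale* $M_t=\xi_1+\dots+\xi_t$ has increments in $[-1,1]$ and comes with a process $X_t$ on a finite set $\mathcal X$, such that:

1. Given the past, the law of $(X_{t+1},\xi_{t+1})$ is a fixed function of $X_t$, and $\xi_{t+1}$ has mean zero.
2. With $v(x)=\mathbb E_x\xi_1^2$, the sum $\Sigma_t=\sum_{k<t}v(X_k)$ tends to infinity almost surely from every state.

Put $w(x)=\mathbb E_x\xi_1^3$, so that $|w|\le v\le1$. Put $\nu_T=\min\{t:\Sigma_t\ge T\}$ and $d(T)=\operatorname{Kol}_T(M_{\nu_T})$.

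For $\theta\in\mathbb R$, $\operatorname{Re}\zeta>0$ and $g:\mathcal X\to\mathbb C$, define
$$\mathcal E_t=e^{i\theta M_t-\zeta\Sigma_t},\qquad U_{\theta,\zeta}\,g(x)=\mathbb E_x\sum_{t\ge0}\mathcal E_t\,v(X_t)g(X_t).$$
Since $v(X_t)=\Sigma_{t+1}-\Sigma_t\le1$, the series $\sum_t(1+\Sigma_t)|\mathcal E_t|v(X_t)$ has a deterministic bound. Hence $U_{\theta,\zeta}$ is well defined and can be differentiated in $\zeta$ term by term.

**Definition 2.** A driven martingale has *memory at most* $\Lambda\ge2$ if
$$\|U_{\theta,\zeta}\|\le\Lambda^2/\theta^2\qquad\text{whenever }0<|\theta|\le1/\Lambda\text{ and }|\zeta|\le|\theta|/\Lambda.$$

Informally, the state cannot follow $M_t$ modulo any period much longer than $\Lambda$.

**Proposition 1.** *A driven martingale has memory at most:*

1. *$11|\mathcal X|$;*
2. *$32t_{\rm mix}$, if $X$ has a finite mixing time $t_{\rm mix}$;*
3. *$Cn^2\tau^4$, if $\tau$ is an integer with $\mathbb E_x\nu_1\le\tau$ for all $x$, and from every initial state each $X_t$ takes at most $n$ values.*

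**Proposition 2.** *If the memory is at most $\Lambda$, then for every initial distribution and every $T>0$,*
$$d(T)\le C\,T^{-1/2}\log(2+\min\{\Lambda,T\}).$$

### A.2 Proof of Theorem 1

Take $X_t=S_t$, restricted to the states reachable from the initial distribution, and
$$\xi_t=\big[V^\pi(S_t)-P^\pi V^\pi(S_{t-1})\big]/K^\pi.$$
The hypothesis gives $K^\pi>0$, and by the Markov property it holds from every reachable state. So this is a driven martingale.

Apply Proposition 2 at level $T/(K^\pi)^2$, together with Parts 1 and 2 of Proposition 1. The boundary term in (1) has modulus at most $2K^\pi$, so it changes the Kolmogorov distance by at most $2K^\pi/\sqrt{2\pi T}$. ∎

### A.3 Proof of Theorem 3

Take $X_t=(t,S_t)$ for $t<h$, and $M_t=W_t/\bar K$ for $t\le h$. At time $h$, send $X$ to an absorbing state in which the increments are independent fair signs. Part 3 of Proposition 1 applies with $n=|\mathcal S|$ and $\tau=\lceil\tau^\pi\rceil+1$.

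Now apply Proposition 2 at level $T/\bar K^2$. On $\{\Sigma_h\ge T\}$, the stopped value of $\bar KM$ equals $W_{\min\{\nu_T,h\}}$. ∎

## Appendix B. Proof of Proposition 1

### B.1 Preliminary Results

Let $\Lambda$ be the claimed bound, and fix $\theta,\zeta$ as in Definition 2. Write $U=U_{\theta,\zeta}$ and $B=\|U\|$, which we may assume is positive.

Choose $g$ and $x_0$ with $\|g\|=1$ and $Ug(x_0)=B$, and put $f=Ug/B$. Then $|f|\le1$ and $f(x_0)=1$. Put $Z_t=\mathcal E_tf(X_t)$, so that $|Z_t|\le1$. For any almost surely finite stopping time $\rho$, splitting the series for $Ug$ at $\rho$ gives
$$\big|f(x)-\mathbb E_xZ_\rho\big|\le\mathbb E_x\Sigma_\rho/B.\tag{2}$$

The phase of $\mathcal E_t$ is $\Theta_t=\theta M_t+\omega\Sigma_t$, where $\omega=-\operatorname{Im}\zeta$. Its steps have size at most $2/\Lambda$.

**Lemma 1.** *Let $\kappa\in[2/\Lambda,\,2\pi-2/\Lambda]$, and let $\rho$ be the exit time of $\Theta$ from $(\kappa-2\pi,\kappa)$. Then $\rho<\infty$ almost surely, and*
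$$1-\mathbb E_{x_0}\operatorname{Re}Z_\rho\le\frac{12\pi^2}{\theta^2B}.$$

*Proof.* Up to time $\rho$ we have $|\Theta_t|\le2\pi$. Let $\rho'=\min\{\rho,k\}$. Optional stopping gives $|\omega|\,\mathbb E\Sigma_{\rho'}=|\mathbb E\Theta_{\rho'}|\le2\pi$.

For $t<\rho$, the conditional mean of $\Theta_{t+1}^2-\Theta_t^2$ is at least $(\theta^2-4\pi|\omega|)v(X_t)$. Therefore
$$\theta^2\,\mathbb E\Sigma_{\rho'}\le4\pi^2+4\pi|\omega|\,\mathbb E\Sigma_{\rho'}\le12\pi^2.$$
Let $k\to\infty$. Since $\Sigma_t\to\infty$, the time $\rho$ is finite, and (2) gives the claim. ∎

### B.2 Proof of Part 1

Let $n=|\mathcal X|$. The angles $-\arg f(x)$, with $\arg0=0$, form at most $n$ points of the circle, and one of them is $0$. Choose $\kappa\in(0,2\pi)$ at circular distance at least $\pi/n$ from all of them.

At the exit time, $\Theta_\rho$ is within $2/\Lambda\le\pi/(2n)$ of $\kappa$ modulo $2\pi$. So either $Z_\rho=0$, or its argument is at distance at least $\pi/(2n)$ from $2\pi\mathbb Z$. In both cases
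$$\operatorname{Re}Z_\rho\le\cos\frac{\pi}{2n}\le1-\frac1{n^2}.$$
Lemma 1 gives $B\le12\pi^2n^2/\theta^2\le(11n)^2/\theta^2$. ∎

### B.3 Proof of Part 2

Write $t_0=t_{\rm mix}$ and suppose that $B>\Lambda^2/\theta^2$. Then $B\ge\Lambda$. Since $|\mathcal E_{t_0}-1|\le t_0(|\theta|+|\zeta|)$, equation (2) with $\rho=t_0$ gives
$$|f(x)-\mathbb E_xf(X_{t_0})|\le3t_0/\Lambda=3/32.$$
By the definition of $t_0$, we have $|\mathbb E_xf(X_{t_0})-\mathbb E_{x_0}f(X_{t_0})|\le1$. Hence $|f(x)-1|\le19/16$, and $\operatorname{Re}f\ge-3/16$ everywhere.

Take $\kappa=\pi$. Then $|e^{i\Theta_\rho}+1|\le1/16$, so $\operatorname{Re}Z_\rho\le1/4$. Lemma 1 gives $B\le16\pi^2/\theta^2$, a contradiction. ∎

### B.4 Proof of Part 3

Let $\Lambda=An^2\tau^4$, where $A$ is a large even absolute constant. Run two independent copies $(X,M)$ and $(X',M')$ from $x_0$. We bound
$$Q=\sum_{t<\Lambda}\mathbb E\big[v(X_t)\mathbf 1\{X_t=X_t'\}\big]$$
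from both sides.

*Lower bound.* The strong Markov property gives $\mathbb E\nu_k\le\tau k$ for integers $k$. Markov's inequality with $k=\Lambda/(2\tau)$ then gives $\mathbb E\Sigma_\Lambda\ge\Lambda/(4\tau)$. Using $v\ge v^2$ and Cauchy–Schwarz over at most $n\Lambda$ nonzero terms,
$$Q\ge\sum_{t<\Lambda}\sum_x\big(\mathbb P(X_t=x)v(x)\big)^2\ge\frac{(\mathbb E\Sigma_\Lambda)^2}{n\Lambda}\ge\frac{\Lambda}{16n\tau^2}.$$

*Upper bound.* Let $t<\Lambda$. By (2), $\mathbb E|Z_t-1|^2\le2-2\operatorname{Re}\mathbb EZ_t\le2\Lambda/B$. So $|Z_t-1|\le|\theta|$ except with probability at most $p=2\Lambda/(B\theta^2)$. As $|\zeta|\Sigma_t\le|\theta|$, this event implies
$$|f(X_t)-e^{-i\theta M_t}|\le2|\theta|.$$
If it holds for both copies and $X_t=X_t'$, then $|e^{i\theta(M_t-M_t')}-1|\le4|\theta|$. Since $|\theta(M_t-M_t')|\le2$, it follows that $|M_t-M_t'|\le2\pi$.

The martingale $M-M'$ has steps of size at most $2$ and conditional variance at least $v(X_t)$. The function $\sqrt{1+y^2}-1$ is convex, is at most $|y|$, and has second derivative bounded below on $[-9,9]$. Summing its expected increments along $M-M'$ gives
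$$\sum_{t<\Lambda}\mathbb E\big[v(X_t)\mathbf 1\{|M_t-M_t'|\le2\pi\}\big]\le C\,\mathbb E|M_\Lambda-M_\Lambda'|\le C\sqrt\Lambda.$$
Thus $Q\le C\sqrt\Lambda+2\Lambda p$.

For large $A$, the two bounds force $p\ge1/(64n\tau^2)$. Hence $B\le128n\tau^2\Lambda/\theta^2\le\Lambda^2/\theta^2$. ∎

## Appendix C. Proof of Proposition 2

### C.1 Preliminary Results

Here $y$ denotes a value of $M$ and $s$ a value of $\Sigma$. Define occupation measures on the $(y,s)$-plane by
$$\mu=\mathbb E\sum_tv(X_t)\,\mathbf 1\{(M_t,\Sigma_t)\in\cdot\},\qquad\mu_3=\mathbb E\sum_tw(X_t)\,\mathbf 1\{(M_t,\Sigma_t)\in\cdot\}.$$
They are finite on sets where $s$ is bounded, and $|\mu_3|\le\mu$.

Fix $z\in\mathbb R$ and a smoothing variance $a\in[4,T]$. Constants will not depend on $a$. Put
$$T'=T+a,\qquad\bar d(T)=\sup_{s\ge T}d(s),\qquad\delta=\bar d(T/4),\qquad\varepsilon_L=T^{-1/2}+\delta L^{-1/2},$$
$$b_L(y,s)=\Big(1+\frac{|y-z|}{\sqrt L}\Big)^{-2}\Big(1+\frac{|s-T'|}{L}\Big)^{-2}.$$
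For a function $\psi$ of total variation $\operatorname{TV}(\psi)$, integration by parts gives
$$\big|\mathbb E\psi(M_{\nu_s})-\mathbb E\psi(\sqrt s\,\mathsf N)\big|\le\operatorname{TV}(\psi)\,\delta\qquad(s\ge T/4).\tag{3}$$

**Lemma 2.** *For $1\le L\le4T$,*
$$\int\Big(1+\frac{|s-T'|}{L}\Big)^{-2}d\mu\le CL,\qquad L^{-3/2}\int b_L\,d\mu\le C\varepsilon_L.$$

*Proof.* The set $\{s:\nu_s=t+1\}=(\Sigma_t,\Sigma_{t+1}]$ has length $v(X_t)$. On it, $|M_{\nu_s}-M_t|\le1$ and $|s-\Sigma_t|\le1$. Shifts of this size change each factor of $b_L$ by a factor of at most $4$. This proves the first bound, and also
$$\int b_L\,d\mu\le16\int_0^\infty\mathbb E\,b_L(M_{\nu_s},s)\,ds.$$
For $s\ge T/4$, (3) bounds the mean of the first factor of $b_L$ by $C(\sqrt{L/T}+\delta)$. This range therefore contributes at most $CL^{3/2}\varepsilon_L$. The range $s<T/4$ contributes at most $CL^2/T\le CL^{3/2}T^{-1/2}$. ∎

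Write $\ell=T'-s$ and $u(y,s)=\Phi\big((z-y)/\sqrt\ell\big)$. Then $u_s=-\frac12u_{yy}$, and for $1\le k\le5$,
$$|\partial_y^ku(y,s)|\le CL^{-k/2}b_L(y,s)\qquad\text{if }L/2\le\ell\le4L.\tag{4}$$
Let $\Gamma(y)=\mathbb P(M_{\nu_T}\le y)-\Phi(y/\sqrt T)$.

**Lemma 3.** *We have*
$$\mathbb E\,\Gamma(z-\sqrt a\,\mathsf N)=\frac16\int_{s<T}u_{yyy}\,d\mu_3+O(\varepsilon_a).$$

*Proof.* The left side equals $\mathbb Eu(M_{\nu_T},T)-u(0,0)$. Since $T\le\Sigma_{\nu_T}<T+1$, replacing the argument $T$ by $\Sigma_{\nu_T}$ costs $O(\varepsilon_a)$, by (4) with $k=2$, $L=a$, and by (3).

For $s<T$, $|\xi|\le1$ and $0\le v\le1$, Taylor's formula and the heat equation give
$$u(y+\xi,s+v)=u+\xi u_y+\tfrac12\xi^2u_{yy}+\tfrac16\xi^3u_{yyy}+vu_s+\xi vu_{ys}+O\big((\xi^2+v)\sup|\partial_y^4u|\big).$$
The supremum is over $[y-1,y+1]\times[s,s+1]$.

Now $t<\nu_T$ exactly when $\Sigma_t<T$. At such a time, the conditional mean increment of $u(M_t,\Sigma_t)$ is
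$$\tfrac16w(X_t)u_{yyy}(M_t,\Sigma_t)+O\big(v(X_t)L^{-2}b_L(M_t,\Sigma_t)\big),$$
where $L\in(a/2,2T]$ is the power of two with $L\le T'-\Sigma_t<2L$.

Sum over $t<\nu_T$. Dominated convergence applies because $u$ is bounded and $\Sigma_{\nu_T}<T+1$. By Lemma 2, the remainders total at most $C\sum_{L>a/2}L^{-1/2}\varepsilon_L\le C\varepsilon_a$. ∎

### C.2 Cancellation at Intermediate Scales

Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{L\in2^{\mathbb Z}}\chi(\ell/L)=1$ for $\ell>0$. The integral in Lemma 3 is the sum of
$$I_L=\int_{s<T}\chi(\ell/L)\,u_{yyy}\,d\mu_3$$
over powers of two $L\in(a/2,4T)$. By (4) and Lemma 2,
$$|I_L|\le C\varepsilon_L.\tag{5}$$
Using (5) at every scale gives the known factor $\log T$. The memory bound improves (5) at most scales.

**Lemma 4.** *If $L\ge\max\{2a,(3\Lambda)^4\}$, then*
$$|I_L|\le CL^{-1/8}\varepsilon_L+C\Lambda^3(L/T)^{1/4}\,T^{-1/2}.$$

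*Proof.* **Step 1: rescaling.** Since $L\ge2a$, the restriction $s<T$ is automatic. Put $\lambda=1/(4T)$, $\bar y=(y-z)/\sqrt L$ and $\bar s=(s-T')/L$. Then
$$I_L=L^{-3/2}\int\partial_{\bar y}^2\Psi(\bar y,\bar s)\,e^{-\lambda s}\,d\mu_3,\qquad\Psi(\bar y,\bar s)=-\frac{\chi(-\bar s)}{\sqrt{-\bar s}}\,\varphi\Big(\frac{\bar y}{\sqrt{-\bar s}}\Big)e^{\lambda(T'+L\bar s)}.$$
As $\lambda T'\le1$ and $\lambda L\le1$, each Schwartz seminorm of $\Psi$ has an absolute bound. The same holds for $\widehat\Psi$, defined by $\Psi=\iint\widehat\Psi(\alpha,\beta)e^{i\alpha\bar y+i\beta\bar s}\,d\alpha\,d\beta$.

**Step 2: removing extreme frequencies.** Let $q=L^{1/8}$. Fix a smooth $\eta$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put
$$F=\widehat\Psi\,\eta(\alpha/q)\,\eta(\beta/q)\,\big(1-\eta(q\alpha)\big).$$
Then
$$\alpha^2(\widehat\Psi-F)=\alpha^2\widehat\Psi\,\big[1-\eta(\alpha/q)\eta(\beta/q)\big]+\alpha^2\eta(q\alpha)\,\widehat\Psi\,\eta(\alpha/q)\eta(\beta/q).$$
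For $0\le j,k\le2$, the derivative $\partial_\alpha^j\partial_\beta^k$ of each term has $L^1$ norm $O(1/q)$. For the first term, this follows from the rapid decay of $\widehat\Psi$. For the second, $\alpha^2\eta(q\alpha)$ and its first two derivatives are bounded and vanish for $|\alpha|>2/q$.

The inverse transform of $\alpha^2(\widehat\Psi-F)$ is therefore at most $Cq^{-1}b_L$ in modulus. By Lemma 2, it contributes $O(L^{-1/8}\varepsilon_L)$ to $I_L$.

**Step 3: using the memory bound.** The rest of $I_L$ has modulus at most $L^{-3/2}\int\alpha^2|Y(\alpha)|\,d\alpha$, where
$$Y(\alpha)=\int F(\alpha,\beta)\,e^{-i\beta T'/L}\,G\Big(\frac\alpha{\sqrt L},\frac\beta L\Big)d\beta,\qquad G(\theta,\omega)=\int e^{i\theta y+(i\omega-\lambda)s}\,d\mu_3.$$
Put $\zeta=\lambda-i\omega$, $U=U_{\theta,\zeta}$ and $g=w/v$, with $0/0=0$. Then $\|g\|\le1$ and $G=\mathbb E\,Ug(X_0)$.

Differentiation in $\omega$ inserts the factor $i\Sigma_t=i\sum_{k<t}v(X_k)$ into the series for $Ug$. By the Markov property at time $k$,
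$$\partial_\omega Ug=iUg_1,\qquad\text{where }g_1(x)=\mathbb E_x\big[\mathcal E_1\,Ug(X_1)\big].$$
Hence $|G|\le\|U\|$ and $|\partial_\omega G|\le\|U\|^2$.

On the support of $F$ we have $L^{-5/8}\le|\theta|\le2L^{-3/8}$ and $|\zeta|\le3L^{-7/8}$. Since $L\ge(3\Lambda)^4$, Definition 2 applies, and
$$|G|\le\Lambda^2L/\alpha^2,\qquad|\partial_\omega G|\le\Lambda^4L^2/\alpha^4.\tag{6}$$

**Step 4: two bounds on $Y$.** For $0\le k\le2$ we have $|\partial_\beta^kF|\le C(1+|\alpha|)^{-2}(1+|\beta|)^{-2}$. In particular $|\int Fe^{i\beta\bar s}d\beta|\le C(1+|\bar s|)^{-2}$. Fubini's theorem and Lemma 2 then give $|Y(\alpha)|\le CL$.

Alternatively, one integration by parts in $\beta$ and (6) give
$$|Y(\alpha)|\le\frac{CL}{T'}\,(1+|\alpha|)^{-2}\Big(\frac{\Lambda^2L}{\alpha^2}+\frac{\Lambda^4L}{\alpha^4}\Big)\le\frac{C\Lambda^4L^2}{T\alpha^4}.$$
Combining the two bounds,
$$L^{-3/2}\int\alpha^2|Y|\,d\alpha\le\frac C{\sqrt L}\int\alpha^2\min\Big\{1,\frac{\Lambda^4L}{T\alpha^4}\Big\}d\alpha\le\frac{C\Lambda^3}{\sqrt T}\Big(\frac LT\Big)^{1/4}.\qquad∎$$

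### C.3 Completion of the Proof

Write $\mathcal L(T)=\log(2+\min\{\Lambda,T\})$. Use Lemma 4 for the scales
$$\max\{2a,(3\Lambda)^4\}\le L\le T/\Lambda^{12}.$$
Both of its terms sum geometrically, to $O(\varepsilon_a)$. There are only $O(\mathcal L(T))$ other scales, and for these we use (5). Lemma 3 now gives
$$\sup_z\big|\mathbb E\,\Gamma(z-\sqrt a\,\mathsf N)\big|\le\frac{C\mathcal L(T)}{\sqrt T}+\frac{C\delta}{\sqrt a}.\tag{7}$$

Next we remove the smoothing. For $0\le e\le4\sqrt a$ we have $\Gamma(y+e)\ge\Gamma(y)-2\sqrt{a/T}$. With $p=\mathbb P(|\mathsf N|\le2)\ge3/4$, this yields
$$\mathbb E\,\Gamma(y+2\sqrt a-\sqrt a\,\mathsf N)\ge p\,\Gamma(y)-(1-p)\,d(T)-2\sqrt{a/T}.$$
The same inequality holds for $-\Gamma$, with the shift $2\sqrt a$ reversed. So the left side of (7) is at least $d(T)/2-2\sqrt{a/T}$. For an absolute $C_1$ and all $T\ge a$, we obtain
$$d(T)\le C_1\frac{\mathcal L(T)+\sqrt a}{\sqrt T}+\frac{C_1}{\sqrt a}\,\bar d(T/4).$$

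Fix $a=\max\{4,16C_1^2\}$. The right side is nonincreasing in $T$, so it also bounds $\bar d(T)$. Thus $E(T)=\sqrt T\,\bar d(T)$ satisfies
$$E(T)\le C\mathcal L(T)+\tfrac12E(T/4)\qquad(T\ge a).$$
Also $E(T)\le\sqrt a$ for $T<a$. Since $\mathcal L$ is nondecreasing, iteration gives $E(T)\le C\mathcal L(T)$. ∎

## Appendix D. Proof of Theorem 2

### D.1 The Model

Let $p_+$ give the points $(-1,-\frac12,0,\frac12,1)$ the probabilities $\frac1{20}(3,6,4,2,5)$, and let $p_-$ be its reflection. Both laws have mean $0$ and variance $\frac12$. Their third moments are $\pm\frac3{40}$.

Fix a large integer $m$. A state $(x,j,e,k)$ consists of:

- a position $x\in\frac12\mathbb Z/m\mathbb Z$, whose circular distance to $0$ is written $\|x\|$;
- a clock $j\in\{\frac12,1,\dots,m\}$, read modulo $m$;
- the last increment $e\in\{0,\pm\frac12,\pm1\}$;
- an activity flag $k\in\{0,1\}$.

The reward is $1+e$. If $k=1$, the next increment $e'$ is drawn from $p_+$ when $\|x\|^2\le\sqrt m+j$, and from $p_-$ otherwise. Then $x'=x+e'$ and $j'=j-\frac12$. If $k=0$, then $e'=0$ and $x,j$ do not change. In both cases $k'$ is a fresh fair bit.

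The chain is irreducible and has $40m^2$ states. The evaluation equation is solved by $J^\pi=1$ and $V^\pi=e$. Hence $K^\pi=1$, $(\sigma^\pi)^2=k/2$, and $\Sigma_t\to\infty$.

### D.2 The Mixing Time

Run two copies independently until their values of $j-k/2$ agree modulo $m$. The difference is a lazy simple random walk on a cycle of length $2m$, so this takes expected time $O(m^2)$. From then on use common flags, so that $(j,k)$ agree.

At active steps, the difference of the positions, lifted to $\mathbb R$, is a martingale with steps of size at most $2$ and conditional variance $1$. It comes within $2$ of $m\mathbb Z$ in expected time $O(m^2)$. The next active step then makes the positions equal with probability at least $1/100$. Repeat until this succeeds, and use common increments afterwards.

The expected coupling time is $O(m^2)$, so $t_{\rm mix}^\pi\le Cm^2$. We may therefore take $m=\lfloor c\sqrt n\rfloor$.

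### D.3 The Lower Bound

Let $T\ge2m$. Rounding $T$ up to a multiple of $\frac12$ leaves $\nu_T$ unchanged and changes the normal distribution function by $O(1/T)$. So assume $2T$ is an integer.

Start with $x=0$ and $j\equiv T$. Then $x_t\equiv M_t$ and $j_t\equiv T-\Sigma_t$ modulo $m$ at all times. By (1), it suffices to prove $d(T)\ge(c\log m-C)/\sqrt T$.

Propositions 1 and 2 give $\delta\le C\log m/\sqrt T$. Hence $\varepsilon_L\le C/\sqrt T$ for all $L\ge\sqrt m$. Apply Lemma 3 twice with $z=0$. Take first $a=\sqrt m$, with function $u$, and then $a=m$, with function $\tilde u(y,s)=u(y,s-m+\sqrt m)$. Both left sides have modulus at most $d(T)$, so
$$12\,d(T)\ge\int_{s<T}(u_{yyy}-\tilde u_{yyy})\,d\mu_3-\frac C{\sqrt T}.\tag{8}$$

Write $\ell=T+\sqrt m-s$. On $\{s<T-m\}$, the heat equation and (4) give $|u_{yyy}-\tilde u_{yyy}|\le CmL^{-5/2}b_L$ when $L\le\ell<2L$. Summing Lemma 2 over powers of two $L>m/2$ shows that this region contributes $O(T^{-1/2})$.

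On $\{T-m\le s<T\}$ we have $|\tilde u_{yyy}|\le Cm^{-3/2}b_m$. This term also contributes $O(T^{-1/2})$.

It remains to integrate $u_{yyy}$ over the latter region. For each $j\in\{\frac12,\dots,m\}$, exactly one active step has $\Sigma_t=T-j$. At that step $M_t=M_{\nu_{T-j}}$ and the clock shows $j$. Put $\ell_j=\sqrt m+j$ and $Y_j=M_{\nu_{T-j}}/\sqrt{\ell_j}$. Let $\epsilon_j=\pm1$ record which of $p_\pm$ is used at that step. Then
$$\int_{T-m\le s<T}u_{yyy}\,d\mu_3=\frac3{40}\sum_j\ell_j^{-3/2}\,\mathbb E\big[\epsilon_j(1-Y_j^2)\varphi(Y_j)\big].\tag{9}$$

If $|Y_j|\le3$, then $|M_{\nu_{T-j}}|\le3\sqrt{2m}\le m/2$. In that case $\|x\|=|M_{\nu_{T-j}}|$, so $\epsilon_j(1-Y_j^2)=|1-Y_j^2|$. The variable inside the expectation is therefore at least $\psi(Y_j)$, where
$$\psi(y)=\begin{cases}\ \ \,|1-y^2|\,\varphi(y),&|y|\le3,\\-|1-y^2|\,\varphi(y),&|y|>3.\end{cases}$$
This function has bounded variation, and $\int\psi=4\varphi(1)-12\varphi(3)>0$.

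Let $\gamma_j=\sqrt{\ell_j/(T-j)}\le\sqrt2$. The sign pattern of $\psi$ gives $\psi(y)\varphi(\gamma_jy)\ge\psi(y)\varphi(3\gamma_j)$ for all $y$. By (3),
$$\mathbb E\psi(Y_j)\ge\gamma_j\,\varphi(3\gamma_j)\int\psi-C\delta\ge\frac{c\sqrt{\ell_j}-C\log m}{\sqrt T}.$$
Since $\ell_j\ge\sqrt m$, this is at least $c\sqrt{\ell_j/T}$ for large $m$. Hence (9) is at least
$$\frac c{\sqrt T}\sum_j\frac1{\sqrt m+j}\ge\frac{c\log m}{\sqrt T}.$$
Substituting into (8) gives $d(T)\ge(c\log m-C)/\sqrt T$, which proves the theorem. ∎
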